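# ENERGY ASCENT IN GEOMETRIC OPINION DYNAMICS FROM A SINGLE EDGE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the convergence theorem for geometric opinion dynamics on symmetric social networks: the alignment energy converges monotonically, and trajectories accumulate only at fixed points. The existing proof computes and bounds a Riemannian Hessian and then applies an ascent lemma for retractions. We replace these steps with a three-line inequality for four unit vectors, summed over the edges of the network. The proof uses no derivatives, no cited results and no additional hypotheses. The same calculation recovers the known per-step estimate and determines the exact range of influence strengths for which the theorem holds on all networks.

## 1 INTRODUCTION

In geometric opinion dynamics, each individual holds a unit vector whose coordinates record positions on several topics. An individual moves toward a message they agree with and away from one they disagree with (Hązła et al., 2019). Anonymous (2026) places this rule on a network with weights $w_{ij}$, where all individuals update at once:

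$$o_i\ \longmapsto\ \frac{y_i}{\|y_i\|},\qquad y_i=o_i+\sum_j w_{ij}\langle o_i,o_j\rangle\,o_j. \tag{1}$$

The main theorem of that paper, its Theorem 2.1, states that a weighted alignment energy converges monotonically and that all accumulation points are fixed.

The difficulty is that both ends of an edge move simultaneously, so two individually helpful moves might overshoot together. The original proof (its Appendices B–E) excludes this through curvature. It computes the gradient and the Hessian blocks, adds a spherical correction, bounds three quadratic forms, and applies a Riemannian ascent lemma with state-dependent step sizes. The resulting coefficients can vanish, which calls for a further argument near accumulation points. Is any of this second-order geometry needed?

Our first contribution is a proof without it (Section 2). On each edge, the loss from simultaneous motion is at most the sum of the two squared displacements, and the term $o_i$ in Equation (1) compensates for exactly this amount. Summing over the edges shows that each step gains at least twice its squared length in energy, and the theorem follows.

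Our second contribution is to show that the shorter argument loses nothing (Section 3). It recovers the original per-step bound, and it extends to influence up to eight times stronger, which is best possible. The main proof does not depend on these additions.

### 1.1 Related Work

Polarization in geometric models has been studied under common external influence (Hązła et al., 2019; Gaitonde et al., 2021) and under random pairwise exchange (Alidou et al., 2024). For the synchronous dynamics (1), the model, the energy and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. That paper also optimizes recommendation exposure, a separate topic that we do not treat.

The closest arguments come from power methods. Repeatedly maximizing the linearization of a convex function increases that function. This principle underlies the symmetric and shifted tensor power methods (Kofidis & Regalia, 2002; Kolda & Mayo, 2011) and the generalized power method of Journée et al. (2010), who also bound the gain below by the squared step length. For a fixed positive semidefinite quadratic form, Boumal (2016, Lemmas 8 and 9) proves ascent and fixed-point accumulation on products of circles. Thunberg & Sidorenko (2026, Equation (46)) do so on products of spheres with fixed, strictly diagonally dominant weights.

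We take the overall pattern from these works, and bounding a square by its tangent line is a standard minorization device (Hunter & Lange, 2004). Here, however, the energy is a nonconvex quartic, and the effective weights $w_{ij}\langle o_i,o_j\rangle$ change at every step. What we add is the edge inequality that makes the pattern apply to Equation (1).

## 2 GEOMETRIC OPINION DYNAMICS, EDGE BY EDGE

### 2.1 Formulation

Let $W=(w_{ij})\in\mathbb R^{N\times N}$ satisfy $w_{ij}=w_{ji}\ge0$ and $\sum_j w_{ij}=1$. A state is a tuple $O=(o_1,\dots,o_N)\in\mathcal M=(\mathbb S^{d-1})^N$, and we write $c_{ij}=\langle o_i,o_j\rangle$. Since the rows of $W$ sum to one, the update $F:\mathcal M\to\mathcal M$ of Equation (1) can be written as

$$F(O)_i=\frac{y_i}{r_i},\qquad y_i=\sum_j w_{ij}\,(o_i+c_{ij}o_j),\qquad r_i=\|y_i\|. \tag{2}$$

We have $r_i\ge\langle y_i,o_i\rangle=1+\sum_j w_{ij}c_{ij}^2\ge1$, so $F$ is well defined and continuous.

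The alignment energy and the tangential gradient in the theorem are

$$\phi(O)=\sum_{i,j}w_{ij}c_{ij}^2\in[0,N],\qquad g_i=4\sum_j w_{ij}c_{ij}\,o_j^{\perp_i}=4\,y_i^{\perp_i}, \tag{3}$$

where $x^{\perp_i}=x-\langle x,o_i\rangle o_i$.

### 2.2 Change of Alignment on One Edge

For unit vectors $a$ and $p$,

$$\|p-a\|^2=2\langle p-a,\,p\rangle=-2\langle p-a,\,a\rangle, \tag{4}$$

since all three expressions equal $2-2\langle p,a\rangle$. We now let the two ends of an edge move arbitrarily, from $a,b$ to $p,q$.

**Lemma 2.1 (Edge inequality).** *For unit vectors $a,b,p,q$ and $c=\langle a,b\rangle$,*

$$\langle p,q\rangle^2-c^2\ \ge\ 2\langle p-a,\ a+cb\rangle+2\langle q-b,\ b+ca\rangle. \tag{5}$$

*Proof.* Put $u=p-a$ and $v=q-b$. Then

$$
\begin{aligned}
\langle p,q\rangle^2-c^2&\ \ge\ 2c\,\big(\langle p,q\rangle-c\big)\\
&\ =\ 2c\langle u,b\rangle+2c\langle v,a\rangle+2c\langle u,v\rangle\\
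&\ \ge\ 2c\langle u,b\rangle+2c\langle v,a\rangle-\|u\|^2-\|v\|^2.
\end{aligned}\tag{6}
$$

The first line is $(\langle p,q\rangle-c)^2\ge0$, the second expands $\langle a+u,b+v\rangle$, and the third uses $|c|\le1$ and $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$. By Equation (4), $-\|u\|^2=2\langle u,a\rangle$ and $-\|v\|^2=2\langle v,b\rangle$, which gives (5). □

### 2.3 Energy Ascent and Fixed Points

Summing Lemma 2.1 over the network proves Theorem 2.1 of Anonymous (2026) in full.

**Theorem 2.1 (Monotone energy and fixed accumulation points).** *Suppose $W$ is symmetric, nonnegative and row-stochastic. Take any $O_0\in\mathcal M$ and set $O_{t+1}=F(O_t)$. Then $\phi(O_t)$ is nondecreasing and converges. At each accumulation point $\bar O$ of $(O_t)$, we have $F(\bar O)=\bar O$ and $g_i=0$ for all $i$.*

*Proof.* Fix a state $O$ and write $p_i=F(O)_i$, so that $y_i=r_ip_i$. Apply Lemma 2.1 with $(a,b,p,q)=(o_i,o_j,p_i,p_j)$, multiply by $w_{ij}\ge0$, and sum over $i,j$. By symmetry of $W$, the two terms on the right of (5) have equal sums. Equations (2) and (4), together with $r_i\ge1$, give

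$$\phi(F(O))-\phi(O)\ \ge\ 4\sum_i\langle p_i-o_i,\ y_i\rangle\ =\ 2\sum_i r_i\|p_i-o_i\|^2\ \ge\ 2\,\|F(O)-O\|_F^2. \tag{7}$$

Thus $\phi(O_t)$ is nondecreasing, and it converges because it is at most $N$. Its increments tend to zero, so (7) gives $F(O_t)-O_t\to0$. By continuity, $F(\bar O)=\bar O$ at every accumulation point. At a fixed point $y_i=r_io_i$, so $g_i=4y_i^{\perp_i}=0$. □

**Connection with the power method.** The following observation is not used in the proof, but it explains the form of Equation (7). On $(\mathbb R^d)^N$, define

$$\Phi(X)=\tfrac12\sum_{i,j}w_{ij}\,\|x_ix_i^\top+x_jx_j^\top\|_F^2=\sum_i\|x_i\|^4+\sum_{i,j}w_{ij}\langle x_i,x_j\rangle^2 .$$

Each squared Frobenius norm is the fourth power of the Schatten 4-norm of the matrix $[x_i\ x_j]$, so $\Phi$ is convex. On $\mathcal M$ it equals $N+\phi$, and its gradient in $x_i$ is $4y_i$. The opinion dynamics is therefore the generalized power method of Journée et al. (2010) applied to $\Phi$.

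## 3 QUANTITATIVE ASCENT AND STRONGER INFLUENCE

The original proof also yields a lower bound on the energy gain in terms of $g_i$ (Anonymous, 2026, Lemma 2.2). We recover that bound, with each node's own self-weight $w_{ii}$ in place of $\min_k w_{kk}$, and with a coefficient that never vanishes. Write $\alpha_i=\sum_j w_{ij}c_{ij}^2$.

**Corollary 3.1 (Per-step gain).** *For $W$ as in Theorem 2.1 and every $O\in\mathcal M$,*

$$\phi(F(O))-\phi(O)\ \ge\ \sum_i\max\left\{\frac1{16},\ \frac{\alpha_i+w_{ii}}{4(1+\alpha_i)^2}\right\}\|g_i\|^2. \tag{8}$$

*In particular, $\sum_{t\ge0}\sum_i\|g_i(O_t)\|^2\le16N$ along every trajectory.*

*Proof Sketch.* Retain the slack of Lemma 2.1 on the terms $i=j$, and use $\|g_i\|\le4r_i\|p_i-o_i\|$. Appendix A gives the full proof. □

We next scale the social influence by a factor $\eta>0$. Let $F_\eta$ be the map that normalizes each vector $o_i+\eta\sum_j w_{ij}c_{ij}o_j$, so that $F_1=F$.

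**Proposition 3.1 (Sharp range of influence).** *Theorem 2.1 holds with $F_\eta$ in place of $F$ whenever $0<\eta\le8$. For every $\eta>8$ and $d\ge3$, it fails on the cycle with six nodes.*

*Proof Sketch.* Keep the factor $|c|$ in the last line of (6), and use $|c|-c^2\le\frac14$. For $\eta>8$, a hexagon of opinions tilted alternately up and down has period two. Appendix B gives the full proof. □

## 4 CONCLUSION AND FUTURE WORK

Monotone energy and fixed-point accumulation in networked geometric opinion dynamics follow from one inequality on one edge. Nonnegativity of the weights lets us sum it, symmetry merges its two terms, and row-stochasticity identifies the sum with the update. The argument does not determine which fixed points are approached. It would be interesting to know whether edgewise estimates can also locate the basins of polarized states, or handle influence that is not symmetric.

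## AI USE STATEMENT

The proofs and text of this paper were produced by an AI model.

## REPRODUCIBILITY STATEMENT

No code or data is involved. Complete proofs appear in Section 2 and Appendices A and B.

## REFERENCES

Abdou Majeed Alidou, Júlia Baligács, Max Hahn-Klimroth, Jan Hązła, Lukas Hintze, and Olga Scheftelowitsch. Inevitability of polarization in geometric opinion exchange. *arXiv:2402.08446*, 2024.

Anonymous. Minimizing polarization in geometric opinion dynamics on social networks. Manuscript under review for ICLR 2027, 2026.

Nicolas Boumal. Nonconvex phase synchronization. *arXiv:1601.06114*, 2016.

Jason Gaitonde, Jon Kleinberg, and Éva Tardos. Polarization in geometric opinion dynamics. In *Proceedings of the 22nd ACM Conference on Economics and Computation*, pp. 499–519, 2021.

Jan Hązła, Yan Jin, Elchanan Mossel, and Govind Ramnarayan. A geometric model of opinion polarization. *arXiv:1910.05274*, 2019.

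David R. Hunter and Kenneth Lange. A tutorial on MM algorithms. *The American Statistician*, 58(1):30–37, 2004.

Michel Journée, Yurii Nesterov, Peter Richtárik, and Rodolphe Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010.

Eleftherios Kofidis and Phillip A. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 23(3):863–884, 2002.

Tamara G. Kolda and Jackson R. Mayo. Shifted power method for computing tensor eigenpairs. *SIAM Journal on Matrix Analysis and Applications*, 32(4):1095–1124, 2011.

Johan Thunberg and Galina Sidorenko. Projection-based discrete-time consensus on the unit sphere. *arXiv:2601.11439*, 2026.

## A PROOF OF THE PER-STEP GAIN COROLLARY

*Proof of Corollary 3.1.* Write $p_i=F(O)_i$ and $h_i=p_i-o_i$. For $j=i$, the left side of (5) is $0$, while the right side is $8\langle h_i,o_i\rangle=-4\|h_i\|^2$. We may therefore add $4\sum_i w_{ii}\|h_i\|^2$ to the lower bounds in (7). Also $g_i=4r_ih_i^{\perp_i}$, so $\|g_i\|\le4r_i\|h_i\|$. Hence

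$$\phi(F(O))-\phi(O)\ \ge\ \sum_i(2r_i+4w_{ii})\|h_i\|^2\ \ge\ \sum_i\frac{r_i+2w_{ii}}{8r_i^2}\,\|g_i\|^2. \tag{9}$$

Fix $i$, and abbreviate $r=r_i$, $\alpha=\alpha_i$ and $w=w_{ii}$. Then $0\le w\le\alpha\le1$ and $r\ge1+\alpha$. Jensen's inequality gives

$$r^2=1+2\alpha+\Big\|\sum_j w_{ij}c_{ij}o_j\Big\|^2\le1+3\alpha\le4.$$

So the coefficient in (9) is at least $1/(8r)\ge1/16$. It remains to show

$$\frac{r+2w}{8r^2}\ \ge\ \frac{\alpha+w}{4(1+\alpha)^2}.$$

For fixed $r$ and $\alpha$, both sides are affine in $w$, so it suffices to check the endpoints of $[0,\alpha]$. We use $(1+\alpha)^2\ge4\alpha$ at both.

- At $w=0$, the right side is at most $1/16$, and the left side is at least $1/16$.
- At $w=\alpha$, the right side is at most $1/8$, and the left side is at least $1/8$ because $r+2\alpha\ge1+3\alpha\ge r^2$.

This proves (8). Summing over $t$ and using $0\le\phi\le N$ gives the last claim. □

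## B PROOF OF THE SHARP RANGE OF INFLUENCE

*Proof of Proposition 3.1.* In this section, $y_i=o_i+\eta\sum_j w_{ij}c_{ij}o_j$, $r_i=\|y_i\|$, $p_i=y_i/r_i$ and $h_i=p_i-o_i$. Since $r_i\ge\langle y_i,o_i\rangle=1+\eta\alpha_i\ge1$, the map $F_\eta$ is well defined and continuous.

**Ascent for $\eta\le8$.** Sum the first two lines of (6) with weights $\eta w_{ij}$, and use $2c_{ij}\langle h_i,h_j\rangle\ge-|c_{ij}|(\|h_i\|^2+\|h_j\|^2)$. By symmetry of $W$ and Equation (4),

$$
\begin{aligned}
\eta\big(\phi(F_\eta(O))-\phi(O)\big)&\ \ge\ 4\sum_i\langle h_i,\,y_i-o_i\rangle-2\eta\sum_{i,j}w_{ij}|c_{ij}|\,\|h_i\|^2\\
&\ =\ \sum_i\Big(2r_i+2-2\eta\sum_j w_{ij}|c_{ij}|\Big)\|h_i\|^2.
\end{aligned}
$$

Moreover,

$$2r_i-2(1+\eta\alpha_i)=2r_i\big(1-\langle p_i,o_i\rangle\big)=r_i\|h_i\|^2\ge\|h_i\|^2.$$

The coefficient of $\|h_i\|^2$ in the sum is therefore at least

$$\|h_i\|^2+4-2\eta\sum_j w_{ij}\big(|c_{ij}|-c_{ij}^2\big)\ \ge\ \|h_i\|^2+4-\frac\eta2\ \ge\ \|h_i\|^2.$$

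Thus $\phi(F_\eta(O))-\phi(O)\ge\eta^{-1}\sum_i\|h_i\|^4$. As in Theorem 2.1, the energy converges monotonically, the steps tend to zero, and accumulation points are fixed. At a fixed point, $g_i=(4/\eta)\,y_i^{\perp_i}=0$.

**A two-cycle for $\eta>8$.** Index six nodes by $k$ modulo $6$, with $w_{k,k\pm1}=\frac12$ and all other weights zero. Let $e_k=(\cos\frac{k\pi}3,\ \sin\frac{k\pi}3)$, so that $e_{k-1}+e_{k+1}=e_k$. Choose $z\ne0$ with $z^2=(1-8/\eta)/3$, put $\rho=\sqrt{1-z^2}$, and set

$$o_k=\big(\rho e_k,\ (-1)^kz\big)\in\mathbb S^2\subseteq\mathbb S^{d-1}.$$

Neighbors have inner product $\rho^2/2-z^2=4/\eta$. Hence

$$y_k=o_k+2(o_{k-1}+o_{k+1})=3\big(\rho e_k,\ -(-1)^kz\big).$$

So $F_\eta$ replaces $z$ by $-z$, and the same calculation applies to the new state. The trajectory has period two, and neither of its accumulation points is fixed. □
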